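\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\title[Types of KKT points of finite multiplicity]{On types of KKT points of finite multiplicity in polynomial optimization}
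\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $x^*$ be a KKT point of a polynomial optimization problem of size $L$, at which the gradients of the active constraints are linearly independent. Deciding whether $x^*$ is a local minimizer, a local maximizer or neither is NP-hard, and the general algorithms are exponential in the number of variables. We show that if $x^*$ has finite multiplicity $\mu$ as a solution of the KKT system, then its type can be decided with a number of arithmetic operations polynomial in $L$ and $\mu$. For rational data, the algorithm uses $L^{O(1)}(2\mu)^{O(\log(k+2))}$ bit operations, where $k\le\log_2\mu$ is the corank of the system. The same number of bits describes a ball around $x^*$ on which the type is decided by the global extrema of the objective. Both estimates come from a new height and separation bound for multiple zeros of polynomial systems. Finally, we prove that for the radius of the ball, and for the separation bound, the exponent $\log k$ is optimal up to a constant factor.
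\end{abstract}
\subjclass[2020]{90C23, 68W30, 14Q20, 13H15}
\keywords{KKT points, types, tangency varieties, multiplicity, local algebras, separation bounds.}
\maketitle

\section{Introduction}\label{sec::intro}

Given polynomials $f,g_i,h_j\in\RR[x]$ in $x=(x_1,\ldots,x_n)$, we study the problem
\begin{equation}\label{eq::P}
\left\{\begin{aligned}
\min_{x\in\RR^n}&\ \ f(x)\\
\text{s.t.}&\ \ g_i(x)=0,\quad i=1,\ldots,l,\\
&\ \ h_j(x)\ge 0,\quad j=1,\ldots,m,
\end{aligned}\right.
\end{equation}
whose feasible set is denoted by $S$. A point of $S$ is a Karush--Kuhn--Tucker (KKT) point if, with suitable real multipliers, it solves the square system
\begin{equation}\label{eq::KKT}
\nabla f-\sum_{i}\lambda_i\nabla g_i-\sum_{j}\nu_j\nabla h_j=0,\qquad g_i=0,\qquad \nu_jh_j=0 .
\end{equation}
No sign is imposed on the $\nu_j$, so that minimizers and maximizers are treated alike. We fix a KKT point $x^*$ which is not an isolated point of $S$ and at which the gradients of the active constraints are linearly independent (LICQ). The question is to find the \emph{type} of $x^*$: local minimizer, local maximizer, or not an extremum point.

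When the second-order conditions are inconclusive, this question is NP-hard, as shown by Murty and Kabadi \cite{MK}. There are special tests for cubic polynomials (Ahmadi and Zhang \cite{AZ}), for Hessians of corank one (Cushing \cite{Cu}), and for points whose type is visible at order four (Gortler, Holmes-Cerfon and Theran \cite{GHT}). In general, the type is determined by the behaviour of $f$ on the \emph{tangency variety}, which consists of the critical points of $f$ on the intersections of $S$ with spheres centered at $x^*$; see Barone-Netto, Gorni and Zampieri \cite{BGZ} and Ph\d{a}m \cite{Ph}. Guo and Ph\d{a}m \cite{GP} turned this into an algorithm for isolated critical points, and Guo, Kim, Jiao and Ph\d{a}m \cite{GKJP} did so for isolated KKT points. Their method computes a \emph{faithful radius} and then evaluates $f$ on the tangency points of the corresponding sphere.

The question is local, but these computations are global. The cost estimate given in \cite{GKJP}, under extra assumptions, is exponential in $n$. The same is true of general decision procedures over the reals \cite{BPR}, and the intrinsic estimates of \cite{BGHS} involve degrees of global varieties. It is natural to ask for a test whose cost depends on how degenerate $x^*$ is, rather than on the complexity of the whole problem.

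The usual measure of degeneracy is the \emph{multiplicity} $\mu$ of $x^*$, that is, the number of complex solutions of \eqref{eq::KKT} which coalesce at $x^*$ and its multipliers. Without constraints it is the Milnor number. We assume that $\mu$ is finite. This holds whenever the complex KKT points are finite in number, as is assumed in the complexity discussion of \cite{GKJP}. Let $k$ be the corank of the Jacobian matrix of \eqref{eq::KKT} at this solution, so that $k\le\log_2\mu$. Let $L$ be the size of the input. We prove the following.

\begin{enumerate}
\item[(A)] The type of $x^*$ can be found deterministically with $(L\mu)^{O(1)}$ arithmetic operations and comparisons. For rational data, the number of bit operations is
\begin{equation}\label{eq::bound}
L^{O(1)}(2\mu)^{O(\log(k+2))},
\end{equation}
which is $L^{O(1)}\mu^{O(\log\log\mu)}$ for large $\mu$ (Theorem \ref{th::main}).
\item[(B)] For rational data there is an $E$ of the form \eqref{eq::bound} such that the ball of radius $2^{-E}$ around $x^*$ contains no other KKT point, and a local extremum at $x^*$ is global on this ball (Theorem \ref{th::radius}).
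\item[(C)] In (B), the exponent of $\mu$ must grow at least like $\log k$ (Theorem \ref{th::sharp}). In particular, no bound polynomial in $L$ and $\mu$ holds for the number of bits of a faithful radius.
\end{enumerate}
All implied constants are absolute. Under the exponential time hypothesis, the dependence on $\mu$ in \eqref{eq::bound} cannot be lowered to $\mu^{o(1)}$ (Proposition \ref{prop::eth}).

For comparison, the splitting lemma and finite determinacy \cite{AGV} reduce the question to a polynomial of degree $\mu^{O(1)}$ in $O(k)$ variables. With \cite{BPR}, this gives the cost $L^{O(1)}\mu^{O(k)}$, which we regard as known. Statement (A) replaces the exponent $k$ by a constant in the arithmetic model and by $\log k$ in the bit model. The signature formula of Eisenbud and Levine \cite{EL} also works with the local algebra of the point. It computes the degree of the gradient, however, and this does not determine the type in higher dimensions.

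There are two main ingredients. First, we parametrize the tangency variety by the multiplier of the sphere constraint instead of the radius. The relevant part then has exactly $\mu$ complex branches, without any genericity assumption. At a minimizer, each nontrivial branch leaves $\RR^n$ at order at most $3/2$, so a short truncation suffices.

The second ingredient is a bound of the form \eqref{eq::bound} for the height of the local algebra of any isolated rational zero of a polynomial system, and for its separation from the other zeros (Theorem \ref{th::height}). Global separation bounds are governed by B\'ezout numbers or mixed volumes \cite{EMT}. Local ones are known for double zeros \cite{DS} and in corank one \cite{HJLZ}. In any corank they follow from the multiplicity operators of Binyamini and Novikov \cite{BN}, which in $N$ variables have degree about $\binom{N+\mu}{N}$; even for $N=k$ this gives $\mu^{O(k)}$ bits. We reach the exponent $\log k$ by passing through linear sections whose codimension is halved at each step.

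Section \ref{sec::pre} fixes notation and removes the inequality constraints. Section \ref{sec::tan} gives the criterion for the type. The height bound is proved in Section \ref{sec::height}, statements (B) and (C) in Section \ref{sec::radius}, and statement (A) in Section \ref{sec::comp}.

\section{Preliminaries}\label{sec::pre}

We write $\|\cdot\|$ for the Euclidean norm, $\BB_r(x)$ for a closed ball, $\BB_r=\BB_r(0)$, and $\log$ for the binary logarithm. For a polynomial $G$, the sum of the absolute values of its coefficients is $\|G\|_1$. The order $\ord$ of a Puiseux series, or of a vector of such series, is its least exponent, with $\ord 0=\infty$.

Polynomials are given as lists of terms. The \emph{size} $L\ge2$ of \eqref{eq::P} is $n+l+m$, plus the number of terms, plus the sum of their degrees. We speak of \emph{rational data} when the coefficients and the coordinates of $x^*$ are rational. In statements about bits, their bit lengths are added to $L$. The size of a polynomial system with a given zero is defined in the same way.

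\subsection{Local algebra}
Let $\KK$ be a subfield of $\CC$, let $\OO=\KK[[w_1,\ldots,w_N]]$, and let $\mm$ be its maximal ideal. For an ideal $I\subseteq\mm$, the \emph{local algebra} is $A=\OO/I$, the \emph{colength} is $\dim A$, and the \emph{corank} is $\dim\mm/(I+\mm^2)$.

By Nakayama's lemma, $\dim\OO/(I+\mm^j)$ increases strictly with $j$ until it reaches the colength. Thus $\mm^\mu\subseteq I$ if the colength is $\mu<\infty$. If, moreover, $I$ has $N$ generators, then they form a regular sequence and $\mu$ equals the Hilbert--Samuel multiplicity $e(I)$. In that case the corank $k$ satisfies $2^k\le\mu$, because eliminating $N-k$ variables leaves $k$ equations of order at least two.

\begin{theorem}[Eakin and Sathaye \cite{ES}]\label{th::ES}
Let $J$ be an ideal of a local ring with infinite residue field, and let $\theta,t\ge1$. If $J^\theta$ is generated by fewer than $\binom{\theta+t}{t}$ elements, then $J^\theta=(z_1,\ldots,z_t)J^{\theta-1}$ for some $z_1,\ldots,z_t\in J$.
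\end{theorem}

The next facts are needed only for the examples of Section \ref{sec::sharp}. The bar denotes integral closure.

\begin{proposition}[\cite{LT,HS,Le}]\label{prop::closure}
Let $I=(G_1,\ldots,G_r)$ be a proper ideal of $\CC\{x_1,\ldots,x_n\}$.
\begin{enumerate}
\item[(i)] A germ $G$ lies in $\overline I$ if and only if $|G|=O(\max_a|G_a|)$ near $0$, if and only if $\ord G\circ\gamma\ge\min_a\ord G_a\circ\gamma$ for every analytic arc $\gamma$ through $0$.
\item[(ii)] If $J\subseteq\overline I$ has finite colength, then so has $I$, and $e(I)\le e(J)$.
\item[(iii)] If $I$ has finite colength $\mu$, then $e(I^2)=2^ne(I)$ and $e(I)\le n!\,\mu$.
\end{enumerate}
\end{proposition}

\subsection{The multiplicity of a KKT point}
By (LICQ), the multipliers $\lambda^*,\nu^*$ of $x^*$ are unique.

\begin{definition}
The \emph{multiplicity} $\mu$ and the \emph{corank} $k$ of $x^*$ are the colength and the corank of the ideal generated by the equations \eqref{eq::KKT} in $\RR[[x-x^*,\lambda-\lambda^*,\nu-\nu^*]]$.
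\end{definition}

From now on $\mu<\infty$. As in \cite{GKJP}, we use squared slack variables. We delete the inactive inequalities and replace each active one by $h_j(x)-z_j^2=0$. The point $(x^*,0)$ is a KKT point of the new problem, satisfies (LICQ), and has the same type as $x^*$.

\begin{lemma}\label{lem::slack}
The point $(x^*,0)$ has multiplicity at most $\mu^2$ and corank at most $2k$.
\end{lemma}
\begin{proof}
Deleting inactive constraints does not change the local algebra. On $\{g=0\}$ choose local coordinates $(y,u)$ centered at $x^*$ with $u_j=h_j$, and write $f=F(y,u)$. After the multipliers are eliminated, the old and the new local algebras are
\[
\RR[[y,u]]/(F_y,\ u_jF_{u_j})\quad\text{and}\quad
\RR[[y,z]]/(F_y(y,z^2),\ z_jF_{u_j}(y,z^2)).
\]
If $F_{u_j}(0)\ne0$, then $u_j$ and $z_j$ lie in the respective ideals, and we set them to zero. Let $p$ indices remain. For these, $u_jF_{u_j}$ has no linear part, so $p\le k$.

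The new ideal contains the image of the old one under $u_j\mapsto z_j^2$, and this image generates an ideal of colength $2^p\mu\le\mu^2$. The new corank is $p+\dim y-\rank F_{yy}(0)$. It is at most $2k$, since
\[
k=p+\dim y-\rank\,(F_{yy}(0),F_{yu}(0))\ge\dim y-\rank F_{yy}(0).\qedhere
\]
\end{proof}

\section{Tangencies and types of KKT points}\label{sec::tan}

In this section there are only equality constraints, $x^*=0$ and $f(0)=0$.

\subsection{Branches of the tangency variety}
Put $w=(x,\lambda-\lambda^*)$ and
\begin{equation}\label{eq::Phi}
\Phi(w,\eps):=\Big(\nabla f(x)+\eps x-\sum_{i=1}^l\lambda_i\nabla g_i(x),\ g_1(x),\ldots,g_l(x)\Big).
\end{equation}
The zeros of $\Phi$ are the tangency points at which the sphere has multiplier $\eps$. Equivalently, they are the KKT points of $f+\frac\eps2\|x\|^2$ on $S$.

The components of $\Phi$, together with $\eps$, form a regular sequence of colength $\mu$. Hence
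\[
B:=\RR\{w,\eps\}/(\Phi)
\]
is a free $\RR\{\eps\}$-module of rank $\mu$, and a basis of $B/\eps B$ lifts to a basis of $B$. We use the standard description of such a finite family (see \cite[\S5]{AGV} and Stickelberger's theorem in \cite[Chapter 4]{BPR}). For small $\eps>0$, the map $\Phi(\cdot,\eps)$ has exactly $\mu$ complex zeros near $0$, counted with multiplicity. They are given by convergent Puiseux series in $\eps$ which tend to $0$. We call their $x$-components $x^{(1)}(\eps),\ldots,x^{(\mu)}(\eps)$ the \emph{branches}. Multiplication by a linear form $\ell(x)$ on $B$ has the characteristic polynomial
\begin{equation}\label{eq::char}
\prod_{j=1}^\mu\big(T-\ell(x^{(j)}(\eps))\big).
\end{equation}
Since $\Phi(0,\eps)=0$, we may take $x^{(1)}\equiv0$.

Near $0$, write $S$ as an analytic graph $x=\varphi(y)$ over its tangent space, where $y$ denotes orthonormal coordinates of the orthogonal projection of $x$. Set
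\[
F:=f\circ\varphi,\qquad \rho:=\tfrac12\sum_i\varphi_i^2=\tfrac12\sum_iy_i^2+O(\|y\|^3),\qquad H:=\nabla^2F(0).
\]
Thus $H$ is the Hessian of the Lagrangian restricted to the tangent space. These functions extend to complex $y$. The branches correspond, with multiplicities, to the small solutions of
\begin{equation}\label{eq::crit}
\nabla F(y)+\eps\nabla\rho(y)=0 .
\end{equation}

\begin{proposition}\label{prop::branch}
Assume that $H$ is positive semidefinite.
\begin{enumerate}
\item[(i)] If $0$ is not a local minimizer, then for every small $\eps>0$ one of the points $x^{(2)}(\eps),\ldots,x^{(\mu)}(\eps)$ is real.
\item[(ii)] If $0$ is a local minimizer, then $\ord\im x^{(j)}\le3/2$ for $j=2,\ldots,\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Consider the points $x\in S$ with $f(x)<0$ which minimize $f$ among the points of $S$ of norm $\|x\|$. They form a semialgebraic set with $0$ in its closure. The Curve Selection Lemma \cite{BCR} gives an analytic arc $\varphi(y(t))$ with $y(0)=0$ which lies in this set for small $t>0$.

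Since $\nabla\rho(y)\ne0$ for small real $y\ne0$, equation \eqref{eq::crit} holds along the arc with
\[
\eps(t)=-\langle\nabla F,\nabla\rho\rangle/\|\nabla\rho\|^2 .
\]
This function is meromorphic and bounded, hence analytic at $t=0$. For small $t>0$ we have $(F\circ y)'<0$, $(\rho\circ y)'>0$ and $(F\circ y)'=-\eps(t)(\rho\circ y)'$. Therefore $\eps(t)>0$. The leading coefficient $v$ of $y(t)$ satisfies $Hv=-\eps(0)v$, so $\eps(0)=0$ because $H$ is positive semidefinite. Thus $\eps(t)$ takes all small positive values, and for each of them we obtain a small nonzero real solution of \eqref{eq::crit}.

(ii) The matrix $H+\eps I$ is invertible, so $y=0$ is a simple solution of \eqref{eq::crit}. The solution $y(\eps)$ corresponding to a branch with $j\ge2$ therefore has finite order $a>0$. From $(H+\eps I)y=O(\|y\|^2)$ we get $\eps\|y\|=O(\|y\|^2)$, so $a\le1$.

Let $b=\ord\im y$, and suppose that $b>a+\frac12$. Then $y=v\eps^a+\cdots$ with $v$ real and nonzero, and $\rho(y)=\frac12\|v\|^2\eps^{2a}+\cdots$. By \eqref{eq::crit} we have $\frac{d}{d\eps}F(y)=-\eps\frac{d}{d\eps}\rho(y)$, whence
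\[
F(y(\eps))=-\frac{a\|v\|^2}{2a+1}\,\eps^{2a+1}+o(\eps^{2a+1}).
\]
Also $\nabla F(y)=O(\eps^{1+a})$, so Taylor's formula gives
\[
F(\re y)-F(y)=O(\eps^{1+a+b})+O(\eps^{2b})=o(\eps^{2a+1}).
\]
Hence $F(\re y(\eps))<0$ for small $\eps$, a contradiction. Thus $b\le a+\frac12\le\frac32$. Finally, $\ord\im x^{(j)}\le b$, since $y$ is a real linear function of $x^{(j)}$.
\end{proof}

\begin{example}
Let $f=(x_2-x_1^2)^2+cx_1^6$ on $\RR^2$, with $c\ne0$. Here $\mu=5$, and the four nontrivial branches satisfy
\[
x_2=\frac{2x_1^2}{2+\eps},\qquad 6cx_1^4+\frac{4\eps}{2+\eps}\,x_1^2+\eps=0 .
\]
Two of them are real if $c<0$. If $c>0$, all four have imaginary part of order $1/4$.
\end{example}

\subsection{A finite criterion}
For an integer $s$, let $\ell_s(x)=x_1+sx_2+\cdots+s^{n-1}x_n$. Let $Q_s(T,\eps)$ be the polynomial \eqref{eq::char} for $\ell=\ell_s$, divided by $T$. Define
\begin{equation}\label{eq::Ps}
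P_s(T,\eps):=\big(Q_s(T,\eps)\bmod\eps^{2\mu+1}\big)-\eps^{2\mu}\in\RR[T,\eps].
\end{equation}
This polynomial depends only on the finite-dimensional algebra $B/\eps^{2\mu+1}B$. The last term prevents a multiple real root of $Q_s$ from being lost in the truncation.

\begin{theorem}\label{th::crit}
The point $0$ is a local minimizer of $f$ on $S$ if and only if $H$ is positive semidefinite and there is an $s\in\{1,\ldots,n\mu\}$ such that $P_s(\cdot,\eps)$ has no real root for all small $\eps>0$.
\end{theorem}
\begin{proof}
The condition on $H$ is necessary, so we assume it. If $\mu=1$, then $H$ is positive definite and $P_s=1-\eps^2$, and the claim holds. Let $\mu\ge2$. Then $P_s$ is monic in $T$, and $P_s(T,0)=T^{\mu-1}$. For small $\eps$, all its roots therefore satisfy $|T|\le1$. Uniformly on $|T|\le1$,
\begin{equation}\label{eq::PQ}
P_s=Q_s-\eps^{2\mu}+O(\eps^{2\mu+1}).
\end{equation}

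Suppose that $0$ is not a local minimizer. By Proposition \ref{prop::branch}(i), for every $s$ the polynomial $Q_s(\cdot,\eps)$ has a small real root. At this root $P_s$ is negative by \eqref{eq::PQ}. Being monic, $P_s$ has a real root.

Suppose that $0$ is a local minimizer. For $j\ge2$, let $v_j\ne0$ be the leading coefficient of $\im x^{(j)}$. Each equation $\ell_s(v_j)=0$ has at most $n-1$ solutions $s$, so some $s\in\{1,\ldots,n\mu\}$ solves none of them. For this $s$, Proposition \ref{prop::branch}(ii) gives a $c>0$ with
\[
|Q_s(T,\eps)|\ge\prod_{j\ge2}|\ell_s(\im x^{(j)}(\eps))|\ge c\,\eps^{3(\mu-1)/2}\qquad(T\in\RR).
\]
Since $3(\mu-1)/2<2\mu$, it follows from \eqref{eq::PQ} that $P_s(\cdot,\eps)$ has no real root.
\end{proof}

\section{Heights of local algebras}\label{sec::height}

This section concerns arbitrary polynomial systems, with any number of equations. Here $\OO=\QQ[[w_1,\ldots,w_N]]$.

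\begin{theorem}\label{th::height}
Let $G_1,\ldots,G_r\in\QQ[w]$ generate an ideal $I\subseteq\mm$ of colength $\mu<\infty$ and corank $k$. Suppose that they have a common denominator $D\le2^\tau$ with $\|DG_a\|_1\le2^\tau$ for all $a$, where $\tau\ge1$. Then there is a number
\[
E=(2N\tau)^{O(1)}(2\mu)^{O(\log(k+2))}
\]
with the following properties.
\begin{enumerate}
\item[(i)] In any basis of $A=\OO/I$ consisting of monomials, the coordinates of every monomial have bit length at most $E$.
\item[(ii)] For all $w\in\CC^N$ with $\|w\|\le2^{-E}$, one has $\max_a|G_a(w)|\ge2^{-E}\|w\|^\mu$. In particular, this ball contains no other zero of the system.
\end{enumerate}
\end{theorem}

\subsection{Divisions}
Let $X$ be a linear map between $\QQ$-spaces with distinguished bases. Its \emph{height} $\hgt X$ is the least $h\ge0$ such that, for some positive integer $D\le2^h$, the matrix $DX$ is integral and all its columns have $\ell^1$-norm at most $2^h$. Then
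\begin{gather*}
\hgt(XY)\le\hgt X+\hgt Y,\qquad \hgt(X+Y)\le\hgt X+\hgt Y+1,\\
\hgt(\id+X+\cdots+X^j)\le j\hgt X+\log(j+1).
\end{gather*}
These estimates do not involve the dimensions of the spaces, which will be very large. The dimension enters only in inversion. For an invertible $d\times d$ matrix, Cramer's rule gives
\begin{equation}\label{eq::cramer}
\hgt(X^{-1})\le d\hgt X+\log d .
\end{equation}

For $0\le t\le N$, let $\Lambda_t$ be the quotient of $\OO/\mm^{\mu+1}$ by the last $t$ variables, with its monomial basis. Let
\[
\sigma_t\colon\Lambda_t^r\to\Lambda_t,\qquad(u_1,\ldots,u_r)\mapsto\sum_au_aG_a .
\]
Its cokernel $A_t$ is the quotient of $A$ by the last $t$ variables, and $\hgt\sigma_t\le\hgt\sigma_0$.

\begin{definition}
A \emph{division at level $t$} is a linear map $U\colon\Lambda_t\to\Lambda_t^r$ such that $\id-\sigma_tU$ is a projection onto the span $W$ of a monomial basis of $A_t$, and $U|_W=0$.
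\end{definition}

At level $N$, the zero map is a division. The next lemma lowers the level.

\begin{lemma}\label{lem::step}
Let $t'<t$, and let $y$ be the list of the $t-t'$ variables which occur in $\Lambda_{t'}$ but not in $\Lambda_t$. Suppose that $(y)^\theta A_{t'}=0$ with $\theta\ge1$, and put
\[
d:=\mu\binom{\theta+t-t'}{\theta}.
\]
Let $h\ge\max\{1,\hgt\sigma_0\}$. If there is a division of height at most $h$ at level $t$, then there is one of height $O(\mu^2dh)$ at level $t'$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_{t'}$ and $\sigma=\sigma_{t'}$, and let $x$ denote the variables of $\Lambda_t$. We shall use the following observation twice. Suppose that
\begin{equation}\label{eq::approx}
\id=\sigma U+\pi+\Delta\quad\text{on }\Lambda,
\end{equation}
where $\pi$ maps into a subspace $W$, both $U$ and $\Delta$ vanish on $W$, and $\Delta$ sends each monomial to a combination of monomials of larger $y$-degree. Then $\Delta^{\mu+1}=0$. Put $U'=U(\id+\Delta+\cdots+\Delta^\mu)$. This map vanishes on $W$, and $\id-\sigma U'=\pi(\id-\Delta)^{-1}$ is a projection onto $W$. Its height is $O(\mu)(1+\hgt\sigma+\hgt U+\hgt\pi)$.

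\emph{Step 1: lifting.} Let $U$ be the given division, let $\pi=\id-\sigma_tU$, and let $\mathcal B$ be the corresponding basis of $A_t$. Define
\[
U_1(y^\gamma x^\alpha)=y^\gamma U(x^\alpha),\qquad \pi_1(y^\gamma x^\alpha)=y^\gamma\pi(x^\alpha).
\]
Shifting and truncating columns does not increase heights. These maps satisfy \eqref{eq::approx} for the span $\widehat W\subseteq\Lambda$ of the monomials $y^\gamma b$ with $b\in\mathcal B$, because $G_a(x,y)-G_a(x,0)\in(y)$. The observation gives a map $U_2$ of height $O(\mu h)$, vanishing on $\widehat W$, such that $\id-\sigma U_2$ is a projection onto $\widehat W$.

\emph{Step 2: one small inversion.} Let $p$ be the projection of $\Lambda$ which deletes the monomials of $y$-degree greater than $\theta$. Put $W'=p\widehat W$, so that $\dim W'\le d$. The map
\[
q:=p(\id-\sigma U_2)
\]
is a projection onto $W'$. It preserves classes in $A_{t'}$, since $(y)^\theta A_{t'}=0$. Hence some monomials of $W'$ form a basis of $A_{t'}$; let $W$ be their span. Then $W'=W\oplus K$, where
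\[
K=W'\cap\sigma(\Lambda^r)=q\sigma(\Lambda^r).
\]
Choose a basis of $K$ among the columns of $q\sigma$, complete it by the monomials of $W$, and invert the resulting matrix. By \eqref{eq::cramer}, we obtain a map $Z\colon W'\to\Lambda^r$ of height $O(d\mu h)$ which vanishes on $W$ and is such that $\id-q\sigma Z$ maps $W'$ into $W$. Set
\[
U_3:=U_2+(\id-U_2\sigma)Zq,\qquad \pi_3:=q-q\sigma Zq .
\]
Both maps have height $O(d\mu h)$, and $U_3|_W=0$. The map $\pi_3$ takes values in $W$ and preserves classes in $A_{t'}$. Hence it is the identity on $W$ and vanishes on $(y)^\theta$. From $q\sigma=p\sigma(\id-U_2\sigma)$ we get $p(\id-\sigma U_3)=\pi_3$. Therefore
\begin{equation}\label{eq::err}
(\id-\sigma U_3-\pi_3)(\Lambda)\subseteq(y)^{\theta+1}.
\end{equation}

\emph{Step 3: removing the error.} On monomials of $y$-degree at most $\theta$, let $U_4=U_3$. Write every other monomial in one way as $vy^\gamma$ with $|\gamma|=\theta$, and put $U_4(vy^\gamma)=vU_3(y^\gamma)$. Then $\hgt U_4\le\hgt U_3$. By \eqref{eq::err} and the vanishing of $\pi_3$ on $(y)^\theta$, the map $\id-\sigma U_4-\pi_3$ raises the $y$-degree of every monomial. It vanishes on $W$, and so does $U_4$. The observation now gives the required division.
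\end{proof}

\subsection{Proof of Theorem \ref{th::height}}
\begin{proof}[Proof]
For $1\le t\le k$, let $\theta_t$ be the least positive integer with $\binom{\theta_t+t}{t}>\mu$, and let $\theta_0=\mu$. Note that $\theta_t\le\mu$ and $k<\mu$. We first choose linear coordinates in which
\begin{equation}\label{eq::generic}
A_k=\QQ\qquad\text{and}\qquad\mm^{\theta_t}A_t=0\quad(0\le t\le k).
\end{equation}
The second condition always holds for $t=0$. For $t\ge1$ and $\theta=\theta_t$, by Nakayama's lemma it suffices that multiplication by the last $t$ coordinates define a surjection
\[
(\mm^{\theta-1}A/\mm^\theta A)^t\to\mm^\theta A/\mm^{\theta+1}A .
\]
The ideal $\mm^\theta A$ has at most $\mu$ generators. By Theorem \ref{th::ES}, surjectivity therefore holds for some $t$ linear forms. So the condition follows from the nonvanishing of a minor, which is a nonzero polynomial of degree at most $\mu$ in the entries of the coordinate change. The same is true of the condition $A_k=\QQ$.

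The product of these minors and of the determinant has degree at most $\mu^2+N$. It is thus nonzero at an integer matrix with entries in $[0,\mu^2+N]$. The induced automorphism of $\Lambda_0$ and its inverse have height $O(\mu N\log(2N\mu))$. We may therefore assume \eqref{eq::generic}, with $\hgt\sigma_0\le\tau+O(\mu N\log(2N\mu))$.

If $k<N$, apply Lemma \ref{lem::step} from level $N$ to level $k$, with $\theta=1$ and $d\le\mu(N+1)$. Then pass repeatedly from level $t\ge1$ to level $t'=\lfloor t/2\rfloor$, with $\theta=\theta_{t'}$. If $t'\ge1$, the minimality of $\theta$ gives
\[
\binom{\theta+t-t'}{\theta}\le\binom{\theta+t'+1}{t'+1}\le(\theta+t'+1)\binom{\theta-1+t'}{t'}\le2\mu^2 .
\]
If $t'=0$, the left side is $\mu+1$. Thus $d\le2\mu^3$, and each of these at most $\log(k+1)+1$ steps multiplies the height by $O(\mu^5)$.

Returning to the original coordinates, we obtain a map $U\colon\Lambda_0\to\Lambda_0^r$ of height
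\[
h=(2N\tau)^{O(1)}(2\mu)^{O(\log(k+2))}
\]
such that $\pi=\id-\sigma_0U$ is a projection with kernel $I/\mm^{\mu+1}$.

(i) The images under $\pi$ of the $\mu$ basis monomials are linearly independent. The coordinates of a monomial $w^\alpha$ are those of $\pi(w^\alpha)$ with respect to these images. Select $\mu$ independent rows and apply \eqref{eq::cramer}.

(ii) Since $\pi(w_i^\mu)=0$, there is a polynomial identity
\[
w_i^\mu=\sum_au_aG_a+v,\qquad\sum_a\|u_a\|_1\le2^h,\qquad v\in\mm^{\mu+1},
\]
and $\|v\|_1\le2^{h+\tau+1}$. Let $\|w\|\le2^{-h-\tau-2}$, and choose $i$ with $|w_i|$ maximal. Then $|v(w)|\le|w_i|^\mu/2$. Hence
\[
\max_a|G_a(w)|\ge2^{-h-1}|w_i|^\mu\ge2^{-h-1}N^{-\mu/2}\|w\|^\mu .\qedhere
\]
\end{proof}

\begin{remark}\label{rk::translate}
Take a rational system of size $L$ with a rational zero, and translate the zero to the origin. Theorem \ref{th::height} then applies with $\tau=L^{O(1)}$. The translated polynomials may have many terms, but we never need to expand them. This covers \eqref{eq::KKT} and \eqref{eq::Phi}, because the multipliers of $x^*$ solve a rational linear system.
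\end{remark}

\section{Decisive radii of KKT points}\label{sec::radius}

\begin{definition}
A number $R>0$ is a \emph{decisive radius} of $x^*$ if the following conditions hold:
\begin{enumerate}
\item[(i)] $x^*$ is the only KKT point in $\BB_R(x^*)$;
\item[(ii)] $x^*$ is a local minimizer (resp., maximizer) if and only if it minimizes (resp., maximizes) $f$ on $S\cap\BB_R(x^*)$.
\end{enumerate}
\end{definition}

Every faithful radius is decisive by \cite[Section 4]{GKJP}. The definition of a faithful radius also requires the tangency variety to be connected in the ball, which we do not claim below.

\subsection{A lower bound}

\begin{theorem}\label{th::radius}
For rational data, $x^*$ has a decisive radius $2^{-E}$ with $E=L^{O(1)}(2\mu)^{O(\log(k+2))}$.
\end{theorem}
\begin{proof}
First suppose that there are only equality constraints, with $x^*=0$ and $f(0)=0$. The least singular value of the rational matrix $(\nabla g_i(0))$ is at least $2^{-L^{O(1)}}$. On the unit ball, the first two derivatives of the data are at most $2^{L^{O(1)}}$. By the implicit function theorem, there is thus a $K=2^{L^{O(1)}}$ such that every $x\in S\cap\BB_{1/K}$ satisfies (LICQ), is joined to $0$ by a path in $S\cap\BB_{2\|x\|}$, and satisfies
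\[
|f(x)|\le K\|x\|,\qquad\|\lambda(x)-\lambda^*\|\le K\|x\| .
\]
Here $\lambda(x)$ is the least-squares multiplier, so that $\nabla_Sf=\nabla f-\sum_i\lambda_i(x)\nabla g_i$ is the gradient of $f$ on $S$. Apply Theorem \ref{th::height}(ii) to \eqref{eq::KKT} at the points $(x,\lambda(x))$. We obtain $c>0$ and $0<r\le1/K$, with $\log(1/c)$ and $\log(1/r)$ of the form \eqref{eq::bound}, such that
\begin{equation}\label{eq::grad}
\|\nabla_Sf(x)\|\ge c\|x\|^\mu\qquad(x\in S\cap\BB_r).
\end{equation}
In particular, $0$ is the only KKT point in $\BB_r$.

Assume that $0$ is a local minimizer. Put
\[
\delta:=c(r/2)^{\mu+1},\qquad V:=\{x\in S\mid\|x\|<r/2,\ f(x)<\delta\}.
\]
Follow the flow of $-\nabla_Sf$ from a point of $V$ as long as it stays in the open ball of radius $r$. Let $V_-$ consist of the starting points from which the flow reaches a negative value of $f$. Let $V_0$ consist of those from which it stays in the ball and tends to $0$. These sets are disjoint.

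A trajectory which reaches the boundary sphere lowers $f$ by at least $\delta$, by \eqref{eq::grad}, so it starts in $V_-$. Any other trajectory tends to the unique critical point $0$. Thus $V=V_-\cup V_0$. The set $V_-$ is open in $S$. So is $V_0$, because a local minimizer which is an isolated critical point is asymptotically stable.

Consequently, the connected component of $0$ in $V$ lies in $V_0$, where $f\ge0$. This component contains $S\cap\BB_R$ for $R=\min\{r/5,\delta/(3K)\}$. The same argument applies to $-f$, so $R$ is decisive.

In the general case, use Lemma \ref{lem::slack}. For a suitable $K=2^{L^{O(1)}}$, the inactive constraints remain inactive in $\BB_{1/K}(x^*)$. A feasible point $x$ of this ball lifts to a point $(x,z)$ with $\|z\|^2\le K\|x-x^*\|$, and KKT points lift to KKT points. If $R\le1$ is decisive for the problem with slack variables, then $R^2/(2K)$ is therefore decisive for \eqref{eq::P}.
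\end{proof}

\subsection{Sharpness of the exponent}\label{sec::sharp}
Put $\eta_p=1+\frac12+\cdots+\frac1p$.

\begin{theorem}\label{th::sharp}
For every $p\ge2$ there is a constant $C_p$ with the following property. For infinitely many integers $M$, there is a polynomial $f\ge0$ in $2p^2$ variables, with integer coefficients and of size at most $C_pM$, such that
\begin{enumerate}
\item[(i)] $f(0)=0$, and $0$ is a critical point of multiplicity at most $C_pM$;
\item[(ii)] $f$ has another real zero, hence another critical point, of norm at most $C_p2^{-M^{\eta_p}}$.
\end{enumerate}
\end{theorem}

Suppose that Theorem \ref{th::radius} held with $E=L^c(2\mu)^{\omega(k)}$ for a nondecreasing function $\omega$. Letting $M\to\infty$, we would get $\omega(2p^2)\ge\eta_p-c\ge\ln p-c$. So the order $\log k$ cannot be improved. The systems $\nabla f=0$ show the same for Theorem \ref{th::height}(ii).

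\begin{proof}
The idea is to cut a variety down to a point, one dimension at a time. On a cone of dimension $j$, an equation of degree $M^{1/j}$ adds only $O(M)$ to the multiplicity, but it can multiply heights by $M^{1/j}$. In this proof, implied constants in estimates involving $M$ may depend on $p$.

\emph{Construction.} Let $n=2p^2$, and denote the coordinates of $x\in\CC^n$ by $A_{i,e},B_{i,e}$, where $1\le i\le p$ and $0\le e<p$. On $X=(\PP^1)^p$, with coordinates $(a_i:b_i)$, let $\xi_{i,e}$ be the coefficient of $z^e$ in $\prod_{j\ne i}(a_jz+b_j)$. For fixed $i$, these forms have no common zero. Define $\iota\colon X\to\PP^{n-1}$ by
\[
A_{i,e}=a_i\xi_{i,e},\qquad B_{i,e}=b_i\xi_{i,e}.
\]
This is a closed embedding, because locally $(a_i:b_i)=(A_{i,e}:B_{i,e})$ for some $e$.

Let $M$ be a large $p!$-th power. Put $c_1=2$ and
\[
M_i=M^{1/(p-i+2)},\qquad c_i=c_{i-1}^{M_i}\qquad(2\le i\le p).
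\]
Then $\log c_p=M^{\eta_p-1}$. Write $A=A_{p,p-1}$ and $B=B_{p,p-1}$. Let $G_1,\ldots,G_r$ be the following polynomials:
\begin{itemize}
\item level $1$: a fixed set of integer forms generating the ideal of $\iota(X)$, and the forms $A_{1,e}-2B_{1,e}$;
\item level $i$, for $2\le i\le p$: the forms $A_{i,e}B_{i-1,e'}^{M_i}-B_{i,e}A_{i-1,e'}^{M_i}$ for all $e,e'$;
\item finally, the polynomial $B^M-A^{M+1}$.
\end{itemize}
We shall take $f=\sum_at_aG_a^2$ with suitable positive integers $t_a$.

The forms of level at most $i$ define the reduced scheme $\iota(X_i)$, where
\[
X_i=\{(c_1:1)\}\times\cdots\times\{(c_i:1)\}\times(\PP^1)^{p-i}.
\]
Indeed, on $X$ they generate the same ideal sheaf as the triangular equations $a_1=2b_1$ and $a_jb_{j-1}^{M_j}=b_ja_{j-1}^{M_j}$, $2\le j\le i$. On the line over the point $\iota(X_p)$ we have $A=c_pB$, and every coordinate is at most $2^p|A|$ in absolute value. All the $G_a$ vanish at the real point of this line with $A=c_p^{-M}$. This proves (ii).

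\emph{The multiplicity of $I=(G_1,\ldots,G_r)$.} Let $D_1$ be the largest degree in level $1$. Put $D_i=M_i+1$ for $2\le i\le p$, and $D_{p+1}=M$. These numbers increase when $M$ is large. Define a homogeneous ideal $J$ degree by degree. It is zero in degrees below $D_1$. In the degrees $D_i\le d<D_{i+1}$ it consists of the forms vanishing on $\iota(X_i)$. It contains all forms of degree at least $M$.

The forms of degree $d$, restricted to $\iota(X_i)$, span a space of dimension at most $(d+1)^{p-i}$. Hence the colength of $J$ is at most
\[
O(1)+\sum_{i=1}^pD_{i+1}^{\,p-i+1}=O(M).
\]

We claim that $J\subseteq\overline I$. Let $G$ be a form of degree at least $D_i$ vanishing on $\iota(X_i)$. Locally on $\PP^{n-1}$, it lies in the ideal generated by the forms of level at most $i$. By compactness, on the unit sphere $|G|$ is bounded by a constant times the maximum of the absolute values of these forms. Their degrees are at most $D_i$, so by homogeneity the same bound holds on the unit ball.

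Next, the forms of levels $1,\ldots,p$, together with $B^M$, have degree at most $M$ and no common zero except $0$. So on the unit ball, $\|x\|^M$ is bounded by a constant times the maximum of their absolute values. Near $0$ this remains true when $B^M$ is replaced by $B^M-A^{M+1}$. The claim follows from Proposition \ref{prop::closure}(i). Parts (ii) and (iii) of that proposition give $e(I)\le e(J)=O(M)$.

\emph{The choice of weights.} We use the argument of Teissier's idealistic Bertini theorem \cite{Te}. First let the $t_a\in\CC$ be algebraically independent over $\QQ$, and extend each $\partial/\partial t_a$ to a derivation $\delta_a$ of $\CC$. Let $\gamma$ be a nonzero analytic arc through $0$, and put $q=\min_a\ord(G_a^2\circ\gamma)$, which is finite.

Suppose that $\ord(\nabla f\circ\gamma)>q$. Differentiating along the arc gives $\ord(f\circ\gamma)>q$. Applying $\delta_a$ to the coefficients of $f\circ\gamma$, we find
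\[
G_a^2\circ\gamma=\delta_a(f\circ\gamma)-\sum_i\Big(\frac{\partial f}{\partial x_i}\circ\gamma\Big)\,\delta_a\gamma_i .
\]
The right side has order greater than $q$ for every $a$, a contradiction. Hence $I^2\subseteq\overline{(\nabla f)}$. The colength of $(\nabla f)$ is therefore at most $\mu_0:=2^ne(I)=O(M)$.

For arbitrary weights, $(\nabla f)$ has colength at most $\mu_0$ if and only if $(\nabla f)+\mm^{\mu_0+1}$ does. This is a lower bound on the rank of a matrix with at most $(\mu_0+1)^n$ rows, whose entries are linear in $t$. We have just shown that one of the relevant minors is a nonzero polynomial in $t$. It is nonzero at some integer point with $1\le t_a\le(\mu_0+1)^n+1$. For this choice (i) holds. Finally, $f$ has $O(1)$ terms, degree at most $2M+2$, and coefficients of $O(\log M)$ bits.
\end{proof}

\section{Computational aspects}\label{sec::comp}

\subsection{Computing local algebras}
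A \emph{table} of a local algebra is a monomial basis together with the matrices of multiplication by the variables. The procedure in the next proof is a dual form of Mourrain's integration method \cite{Mo}, and its arithmetic cost is known. The new part is the bit estimate.

\begin{proposition}\label{prop::table}
Let a polynomial system of size $L$ be given with an isolated zero, at which its ideal has colength $\mu$ and corank $k$. A table of the local algebra can be computed with $(L\mu)^{O(1)}$ arithmetic operations and zero tests. For rational data, the number of bit operations is of the form \eqref{eq::bound}.
\end{proposition}
\begin{proof}
Use coordinates $w$ centered at the zero. Let $I=(G_1,\ldots,G_r)$ and $I_j=I+\mm^j$. We start from $\OO/I_1=\KK$ and compute tables of $\OO/I_2,\OO/I_3,\ldots$ until the dimension stops growing. This takes at most $\mu$ steps.

Suppose that a table of $\OO/I_j$ is known. Tensoring the Koszul presentation of $\mm$ with $\OO/I_j$, we see that the map $(u_i)\mapsto\sum_iw_iu_i$ induces an isomorphism
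\[
(\OO/I_j)^N\big/\operatorname{span}\{w_ib\,\mathbf e_{i'}-w_{i'}b\,\mathbf e_i\}\ \cong\ \mm/\mm I_j .
\]
Here $b$ runs over the basis, and the $\mathbf e_i$ are the unit vectors. On $\OO/\mm I_j=\KK\oplus\mm/\mm I_j$, the variable $w_i$ sends $1$ to $\mathbf e_i$ and acts componentwise on the second summand. So linear algebra gives the multiplication matrices of this algebra, whose dimension is at most $1+N\mu$.

Evaluate the $G_a$ at these matrices and apply the results to $1$. The vectors obtained span the image of $I$, because $\mm I\subseteq\mm I_j$. The quotient by their span is $\OO/(I+\mm I_j)=\OO/I_{j+1}$. We select a basis of it among $1$ and the monomials $w_ib$, and compute its table.

Each step takes polynomially many arithmetic operations. Over $\QQ$, it takes time polynomial in $L$ and in the bit length of the previous table, written in reduced fractions. Each $I_j$ is generated by the $G_a$ and monomials, and has colength at most $\mu$ and corank at most $k$. By Theorem \ref{th::height}(i) and Remark \ref{rk::translate}, every table that occurs has bit length of the form \eqref{eq::bound}.
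\end{proof}

\subsection{Algorithm}
The multiplicity need not be known in advance.

\begin{framed}
\begin{algorithm}\label{al::type}{\sf
LocalType$(f,g,h,x^*)$\\
Input: Problem \eqref{eq::P} and a KKT point $x^*$ of finite multiplicity satisfying (LICQ).\\
Output: The type of $x^*$.
\begin{enumerate}
\item[1.] Pass to equality constraints as in Lemma \ref{lem::slack}. Compute the multipliers and the Hessian $H$ of the Lagrangian on the tangent space.
\item[2.] Compute a table of the local algebra of the resulting KKT system. Let $\mu$ be its dimension.
\item[3.] If $H$ is positive semidefinite, compute a table of the local algebra of $(\Phi,\eps^{2\mu+1})$, and the polynomials $P_1,\ldots,P_{n\mu}$ of \eqref{eq::Ps}. If one of them has no real root for small $\eps>0$, return ``local minimizer''.
\item[4.] Repeat Step 3 for $-f$. In case of success, return ``local maximizer''.
\item[5.] Return ``not an extremum point''.
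\end{enumerate}}
\end{algorithm}
\end{framed}

\begin{theorem}\label{th::main}
Let $x^*$ be a KKT point of \eqref{eq::P} satisfying \textup{(LICQ)}, of multiplicity $\mu<\infty$ and corank $k$. Algorithm \ref{al::type} returns its type after $(L\mu)^{O(1)}$ arithmetic operations and comparisons. For rational data, it uses $L^{O(1)}(2\mu)^{O(\log(k+2))}$ bit operations.
\end{theorem}
\begin{proof}
Correctness is Theorem \ref{th::crit}. By Lemma \ref{lem::slack}, it suffices to estimate the cost for equality constraints. Step 1 and the test on $H$ are linear algebra, and any basis of the tangent space may be used for them.

The ideal $(\Phi,\eps^{2\mu+1})$ has colength $(2\mu+1)\mu$ and corank at most $k+1$. By Proposition \ref{prop::table}, the tables in Steps 2--4 are computed within the stated bounds.

Let $b$ run over the basis found in Step 2. The monomials $b\eps^i$, $0\le i\le2\mu$, form a basis of $B/\eps^{2\mu+1}B$. A change of basis therefore gives the $\mu\times\mu$ matrix of multiplication by $\ell_s$ on $B$, modulo $\eps^{2\mu+1}$. Berkowitz's division-free algorithm \cite{Be} gives its characteristic polynomial, and hence $P_s$.

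It remains to count real roots, and we may assume $\mu\ge2$. The number of distinct real roots of $P_s(\cdot,\eps)$ is the signature of the Hankel matrix of its Newton sums \cite[Chapter 4]{BPR}. Since $P_s$ is monic, the entries of this matrix are polynomials in $\eps$, of degree $O(\mu^2)$. By Descartes' rule, the signature is determined by the signs of the coefficients of its characteristic polynomial. For small $\eps>0$, each of these signs is that of the lowest nonzero term in $\eps$.

All these computations take time polynomial in $L$ and in the size of the tables, in both models.
\end{proof}

\subsection{Discussion of the dependence on the multiplicity}
The exponential time hypothesis implies that the independence number of a graph with $n$ vertices cannot be computed in time $2^{o(n)}$ \cite{IPZ}. A standard reduction shows that a power of $\mu$ is then unavoidable.

\begin{proposition}\label{prop::eth}
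Under the exponential time hypothesis, no algorithm finds the type with $L^{O(1)}\mu^{o(1)}$ bit operations, even for unconstrained problems of degree six.
\end{proposition}
\begin{proof}
Let $(a_{ij})$ be the sum of the identity matrix and the adjacency matrix of a graph with $n$ vertices. For $1\le\kappa\le n$, put
\[
q(x)=\kappa\sum_{i,j}a_{ij}x_i^2x_j^2-\|x\|^4,\qquad f(x)=q(x)+\sum_ix_i^6 .
\]
By the Motzkin--Straus theorem \cite{MS}, $q\ge0$ on $\RR^n$ if and only if the independence number is at most $\kappa$. This happens if and only if $0$ is a local minimizer of $f$. The leading forms of the partial derivatives of $f$ are $6x_i^5$, so $\mu\le5^n$ by B\'ezout's theorem. An algorithm as in the statement would thus compute the independence number in time $2^{o(n)}$.
\end{proof}

\section{Conclusions}

The type of a KKT point of finite multiplicity can be read from one local algebra, with a number of arithmetic operations polynomial in the multiplicity and the size of the problem. For rational data, the number of bits needed for a decisive radius is governed by $\mu^{\Theta(\log k)}$, and the same upper bound holds for the bit cost of the test.

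Two questions remain open. First, Theorem \ref{th::sharp} rules out a polynomial bit bound for methods which write down a decisive radius in binary, but not for the decision problem itself. We do not know whether the type can be found with $(L\mu)^{O(1)}$ bit operations when $k$ is unbounded. Second, our method does not cover KKT points of infinite multiplicity. These include the points which are isolated among the real KKT points but not among the complex ones.

\end{document}
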